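# Exponential Waiting Times for Spread-Out Ordered States of the Two-Dimensional Kohonen Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recurrence methods can show that a learning process returns to a target set, but not how long this takes. We prove a lower bound for the Kohonen process on an $n\times n$ lattice. The step size is constant, and the inputs have a density bounded above and below on a square. The neighborhood function is symmetric, has a fixed finite range, and moves at least the winner and its four nearest neighbors. Divide the square into $n^2$ equal cells, and call a state spread out if its points meet a fixed fraction of them. For large $n$, from any state with distinct points and at any time after an initial period of order $n^2$, the probability of being both spread out and ordered is at most $e^{-cn^2}$. This remains true if $cn^2$ points are exempted from the order, and the exponent $n^2$ is optimal. From a random initial state, the waiting time for a spread-out ordered state is therefore at least exponential in the number of neurons. Ordered states that have collapsed onto a very small part of the square are not covered.

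Keywords: learning processes, recurrence, Kohonen algorithm, ordering time, lower bounds

## 1 Introduction

A proof that a target set is recurrent leaves open whether the process will reach it in a reasonable time. Mendelson and Nelken (2001) gave a general criterion for recurrence, and conjectured that it applies to the ordered states of the two-dimensional Kohonen lattice. In their simulation, a twisted $20\times20$ lattice was still disordered after 800,000 steps. They estimated the waiting time from the probability of one ordering sequence, and noted that such a calculation bounds it only from above. This paper supplies a bound from below.

In one dimension, under standard assumptions, the ordered states are absorbing and are reached almost surely (Cottrell and Fort, 1987). In two dimensions they are reached with positive probability if the neighborhood function is everywhere positive and decreasing (Flanagan, 1996). They can also be left (Fort and Pagès, 1996; Huang et al., 1998); see the survey of Cottrell et al. (1998). Sadeghi (2001) proved geometric convergence in distribution for a class of neighborhood functions. All these results concern a lattice of fixed size. Slow ordering has been attributed to metastable states, for chains (Erwin et al., 1992) and for a variant of the rule that has an energy function (Heskes, 1996). We know of no earlier rigorous lower bound for the planar process that grows exponentially with the size of the lattice.

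Our bound holds for a constant step size, a symmetric neighborhood of finite range, and an input density bounded above and below. It concerns ordered states which cover a fixed fraction of the input square, as any nearly optimal quantizer does. We show that reaching such a state from a random one takes at least $e^{cn^2}$ steps, with overwhelming probability. The time is still at least $e^n$ if the covered fraction is a small negative power of $n$, or if the step size is a large multiple of $\log\log n/\log n$. Thus, whether or not the conjecture is true, recurrence cannot be strengthened to a polynomial time guarantee for these states.

The proof has two parts. The first shows that a spread-out, nearly ordered state soon develops many sites at which a single input would violate the order. The second shows that such violations are then created faster than they can be repaired. The difficulty in both parts is that the process is not local. Lattice neighbors may be far apart in the square, and a few neurons may win most of the inputs.

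Two of our tools are borrowed. Steering the process by a prescribed set of inputs is the method of Cottrell and Fort (1987) and of Mendelson and Nelken (2001). Gaining an exponential factor from many independent local modifications is in the spirit of Kesten's (1963) pattern theorem and of finite energy arguments in percolation (Newman and Schulman, 1981).

## 2 General Theory

Put $N=n^2$, $I=\{1,\dots,n\}^2$ and $Q=[0,n]^2$. Elements of $I$ are called sites. Distances between sites are taken in the maximum norm $|\cdot|$, and distances in $Q$ are Euclidean. A state $x\in Q^I$ assigns to each site $u$ a point $x_u=(x_u^1,x_u^2)$. It is *non-degenerate* if these points are distinct.

The *winner* of an input $v\in Q$ is the site $w$ whose point is nearest to $v$, with ties broken by a fixed order. The learning rule is
$$T(x,v)_u=x_u+\varepsilon f(u-w)(v-x_u).$$
The inputs are independent with law $\nu$. We denote the process by $(X_t)$, and its law when started at $x$ by $P_x$.

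**Assumption 1.** *The step size satisfies $0<\varepsilon\le1$. The function $f:\mathbb Z^2\to[0,1)$ satisfies $f(-u)=f(u)$, vanishes for $|u|>b$ (an integer), and is positive at $0,\pm e_1,\pm e_2$. The density of $\nu$ lies between $1/(MN)$ and $M/N$ on $Q$.*

This assumption is in force throughout. One step moves at most $\sigma=(2b+1)^2$ points. Non-degeneracy is preserved almost surely, because for a given winner two distinct points can collide for at most one input. The letters $C,C_1,C_2$ denote constants, at least 1, that depend only on $f$ and $M$.

An *inversion* is a pair of sites $u,\ u+je_k$, with $j\ge1$ and $k\in\{1,2\}$, such that $x^k_u>x^k_{u+je_k}$. Let $O^+$ be the set of states without inversions, and let $O$ be the union of its images under the eight symmetries of $Q$. This is the lattice order of Mendelson and Nelken, with ties allowed.

Let $\Delta(x)$ be the least number of points that must be relocated to bring $x$ into $O$. Define $\Delta^+(x)$ in the same way for $O^+$. Finally, partition $Q$ into $N$ unit squares. The *coverage* $\operatorname{cov}(x)$ is the fraction of these squares that contain a point of $x$.

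**Theorem 2.1.** *There is a constant $C$ with the following property. Let $0<\theta\le1$ and $\gamma=(\varepsilon\theta/2)^{C/\varepsilon}$. Then for every $n$, every non-degenerate $x$ and every $t\ge N/(10\sigma)$,*
$$P_x\big(\operatorname{cov}(X_t)\ge\theta\ \text{ and }\ \Delta(X_t)\le\gamma N\big)\le40\,n\,e^{-\gamma N}.$$

In words, at any given time after the initial period, the map has almost certainly either collapsed or has a positive fraction of its points out of order. The proof is built on the following notion.

**Definition 2.2.** *A site $w$ is $\alpha$-armed in the state $x$ if there is a set $A\subset Q$ of area at least $\alpha$, called a trigger, such that for every $v\in A$:*

- *$x_w$ is the unique nearest point to $v$, and is within distance 2 of it;*
- *$T(x,v)$ has an inversion whose two sites are within $4b$ of $w$.*

Triggers of different sites are disjoint. Set
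$$\kappa=\varepsilon\theta/2,\qquad h=(24b+1)^2,\qquad G_0=4000\,bh/\theta .$$

**Theorem 2.3.** *There is a constant $C_2$ such that $p=\kappa^{C_2/\varepsilon}$ is at most $\min(\varepsilon/2,G_0^{-2})$, and the following holds whenever $pN\ge1$. There is a time $t_1\le N/G_0^2$ such that, for every non-degenerate $x$ with $\operatorname{cov}(x)\ge\theta/2$ and $\Delta^+(x)\le N/G_0$,*
$$P_x\big(X_{t_1}\text{ has fewer than }pN\text{ sites that are }p\text{-armed}\big)\le3n\,e^{-pN}.$$

**Theorem 2.4.** *There is a constant $C_1$ with the following property. Let $0<p\le\varepsilon/2$ and $\beta=p^2/(2M)$. If at least $pN$ sites are $p$-armed in $x$, then for every $t\le p^{C_1}N$,*
$$P_x\big(\Delta^+(X_t)\le\beta t/10\big)\le2e^{-\beta t/8}.$$

Both theorems are proved in the appendix.

**Proof of Theorem 2.1:** Take $p$ and $t_1$ from Theorem 2.3, and choose $C$ so large that $\gamma\le\beta p^{C_1}/20$. If $\gamma N<1$ the assertion is trivial, so suppose $\gamma N\ge1$. Put $t_2=\lfloor p^{C_1}N\rfloor$ and $t_0=t_1+t_2$. Then
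$$\beta t_2/10\ge\gamma N,\qquad t_0\le2N/G_0^2\le N/(10\sigma).$$

Assumption 1 is invariant under the symmetries of $Q$. By this and the Markov property, it suffices to show that for every non-degenerate $x$,
$$P_x\big(\operatorname{cov}(X_{t_0})\ge\theta,\ \Delta^+(X_{t_0})\le\gamma N\big)\le5n\,e^{-\gamma N}.\tag{1}$$
At most $\sigma t_0$ points move in $t_0$ steps. Hence the probability in (1) is zero unless
$$\operatorname{cov}(x)\ge\theta-\sigma t_0/N\ge\theta/2\quad\text{and}\quad\Delta^+(x)\le\sigma t_0+\gamma N\le N/G_0 .$$
In that case, apply Theorem 2.3 to the first $t_1$ steps and Theorem 2.4 to the remaining $t_2$. The probability is at most $3ne^{-pN}+2e^{-\beta t_2/8}$, which gives (1). ■

Let $\tau_\theta$ be the first time at which $X_t\in O$ and $\operatorname{cov}(X_t)\ge\theta$.

**Corollary 2.5.** *If $x$ is non-degenerate and $\Delta(x)\ge N/10$, then for every $t>0$,*
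$$P_x(\tau_\theta\le t)\le40\,n\,t\,e^{-\gamma N}.$$
*In particular, $\mathbb E_x\tau_\theta\ge e^{\gamma N}/(160n)$.*

**Proof:** The process cannot enter $O$ before time $N/(10\sigma)$. Sum the bound of Theorem 2.1 over the later times. For the expectation, take $t=e^{\gamma N}/(80n)$. ■

## 3 Examples

### 3.1 Random and twisted initial states

The lattice of Mendelson and Nelken has $f=1/2$ at $0,\pm e_1,\pm e_2$ and $f=0$ elsewhere, and their simulation uses $\varepsilon=1$. Assumption 1 covers this rule, as well as the eight-neighbor rule and truncated Gaussian neighborhoods.

We consider two initial conditions. In the *random* state the points are independent and uniform in $Q$. The *twisted* state is defined for even $n$: the point $x_{(i,j)}$ is $(i-\frac12,j-\frac12)$ for $j\le n/2$, and $(n-i+\frac12,j-\frac12)$ for $j>n/2$.

**Corollary 3.1.** *Fix $f$, $M$ and $\varepsilon$, and start from the random or the twisted state.*

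*(a) For every $\theta\in(0,1]$ there is $c>0$ such that $P(\tau_\theta\le e^{cn^2})\le e^{-cn^2}$ for large $n$.*

*(b) There is $\eta>0$ such that for large $n$, with probability at least $1-e^{-n}$, every ordered state visited in the first $e^n$ steps has coverage less than $n^{-\eta}$.*

**Proof:** Consider the twisted state. To make its first coordinate monotone in $i$, in a common direction, one must change $n-1$ points in each of $n/2$ lines. To make it monotone in $j$, one must change $n/2$ points in each of $n/2$ lines. Hence $\Delta\ge N/4$.

For the random state, fix $k=\lceil0.9N\rceil$ sites, of which $k_j$ lie in the $j$-th line. The probability that the state agrees on these sites with some member of $O^+$ is at most
$$\prod_j1/k_j!\le n^k/k!\le(4/n)^k.$$
Hence $P(\Delta<N/10)\le8\cdot2^N(4/n)^k\le e^{-N}$ for large $n$.

Now apply Corollary 2.5. For (a), take $c=\gamma/3$. For (b), take $\theta=n^{-\eta}$ with $\eta=\varepsilon/(2C)$, so that $\gamma N$ is a constant multiple of $n^{3/2}$. ■

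**Remark 1.** A small quantization error forces a large coverage. Suppose the mean distance from an input to its winning point is at most $a$. Then the set of inputs within $2a$ of the points has area at least $N/(2M)$. Each occupied unit square accounts for an area of at most $(4a+1)^2$, so
$$\operatorname{cov}(x)\ge\frac1{2M(4a+1)^2}.$$
The regular grid has $a<1$. Thus part (a) applies to all ordered states whose quantization error is within a fixed factor of the optimum.

### 3.2 Small step sizes

The bound survives when the step size shrinks slowly with the size of the lattice. The step size is still constant in time.

**Corollary 3.2.** *Fix $f$, $M$ and $\theta$, and let $C$ be as in Theorem 2.1. For large $n$, if $4C\log\log n/\log n\le\varepsilon\le1$, then $P(\tau_\theta\le e^n)\le e^{-n}$ from the random or the twisted state.*

**Proof:** For large $n$ we have $\log(1/\gamma)=(C/\varepsilon)\log(2/(\varepsilon\theta))\le\frac12\log n$. So $\gamma N\ge n^{3/2}$, and we conclude as before. ■

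### 3.3 The exponent in Theorem 2.1

**Example 3.3.** Take the rule of Mendelson and Nelken, with $n\ge20$ and $t=\lceil N/90\rceil$, and start from the regular grid $x_{(i,j)}=(i-\frac12,j-\frac12)$. At least $N/10$ sites have both indices congruent to 2 modulo 3. Require each of the first $t$ inputs to fall within $1/4$ of the point of such a site, using a new site each time. Since $t\le N/20$, each requirement has conditional probability at least $\pi/(320M)$.

The chosen sites are the winners, and the sets of points they move are disjoint. In a line through a winner, the three moved points keep their order and the outer two move inward. In an adjacent line, the relevant coordinate of one point changes by at most $1/8$, while its two neighbors in that line stay fixed. So the state remains ordered, and
$$P_x\big(X_t\in O,\ \operatorname{cov}(X_t)\ge3/4\big)\ge(102M)^{-\lceil N/90\rceil}.$$
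The exponent $N$ in Theorem 2.1 is therefore of the right order.

## 4 Concluding Remarks

Under Assumption 1, a quantitative form of recurrence for spread-out ordered states cannot promise a waiting time shorter than $e^{cn^2}$. The obstruction needs no metastable state. It is a positive density of local disorder, which the noise of a constant step size keeps renewing.

The result has three limitations.

- It does not bound the time to enter all of $O$. Corollary 3.1(b) leaves open an earlier visit to an ordered state of coverage below $n^{-\eta}$.
- Example 3.3 shows that the probability bound is sharp, but we give no matching upper bound on the waiting time.
- The constant $\gamma$ is very small, so the theorem gives no numerical information for a $20\times20$ lattice.

## A Appendix

In the appendix the value of $C$ may change from line to line.

### A.1 Proofs of Theorems 2.3 and 2.4

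Call a site $u$ *$(\ell,G)$-tame* in $x$ if, for $k=1,2$ and $|j|\le\ell$, the site $u+je_k$ belongs to $I$ and $|x^k_{u+je_k}-x^k_u|\le G$.

**Lemma A.1.** *At most $4\ell n+5\ell\Delta^+(x)+4\ell N/G$ sites are not $(\ell,G)$-tame in $x$.*

**Proof:** Let $y\in O^+$ differ from $x$ at $\Delta^+(x)$ sites. The cross $\{u+je_k: |j|\le\ell,\ k=1,2\}$ leaves $I$ for at most $4\ell n$ sites $u$. It contains a site where $x$ and $y$ differ for at most $(4\ell+1)\Delta^+(x)$ sites $u$.

The differences $y^k_{u+\ell e_k}-y^k_{u-\ell e_k}$ are nonnegative, and their sum along a line in direction $e_k$ is at most $2\ell n$. There are $2n$ lines, so at most $4\ell N/G$ of these differences exceed $G$. Every remaining site is tame. ■

**Proof of Theorem 2.4:** We may assume that $t\ge1$, so that $n\ge p^{-C_1/2}$. We may also assume that $\Delta^+(x)\le(\sigma+1)t$, since otherwise the event is impossible. Put
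$$\sigma'=(8b+1)^2,\qquad\ell=b+\lceil10(\sigma+1)/\beta\rceil,\qquad G=32\sigma'\ell/p .$$
Each of $\ell$, $G$ and $1/\varepsilon$ is at most $p^{-C}$, with $C$ independent of $C_1$. The estimates below hold once $C_1$ is large enough.

*Hits.* Fix a trigger for each $p$-armed site of $x$. Call such a site $w$ *available* at step $s\le t$ if:

1. all sites within $4b$ of $w$ are $(\ell,G)$-tame in $x$;
2. $w$ is at distance more than $2\ell+8b$ from all earlier winners;
3. its trigger is still a trigger for $w$ in $X_{s-1}$.

By Lemma A.1, the first condition excludes at most
$$\sigma'\big(4\ell n+5\ell(\sigma+1)t+4\ell N/G\big)\le pN/4$$
sites. The second excludes at most $(4\ell+16b+1)^2t\le pN/8$.

The third can fail only if a site within $4b$ of $w$ has been moved, or a moved point now lies within distance 2 of the trigger. The triggers are disjoint and have diameter at most 4, so at most $36\pi/p$ of them come within distance 2 of a given point. Thus the third condition excludes at most $\sigma t(\sigma'+36\pi/p)\le pN/8$ sites.

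So at least $pN/2$ sites are available at every step. Call a step a *hit* if its input lies in the trigger of an available site. Given the past, a hit has probability at least $(pN/2)\cdot p/(MN)=\beta$. By comparison with a binomial variable and Chernoff's bound,
$$P_x(\text{there are at most }\beta t/2\text{ hits})\le e^{-\beta t/8}.\tag{2}$$

*Returns.* Call a step a *return* if it moves some site $u$ that is within $4b$ of an earlier winner, and leaves its point within $G$ of $x_u$ in both coordinates.

There are at most $\sigma't$ such sites $u$. For a given $u$ and a given nonzero value of $f(u-w)$, the input must lie in a square of side at most $CG/\varepsilon$ that is determined by the past. Hence a return has conditional probability at most $CtG^2/(\varepsilon^2N)\le\beta/16$. The exponential Markov inequality gives
$$P_x(\text{there are at least }\beta t/4\text{ returns})\le e^{(e-1)\beta t/16-\beta t/4}\le e^{-\beta t/8}.\tag{3}$$

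*Counting.* Suppose that $X_t$ agrees with some $y\in O^+$ outside a set $E$ of at most $\beta t/10$ sites. A hit at step $s$ leaves an inversion in $X_s$ within $4b$ of its winner. Since $y$ has no inversions, one of its two sites, say $u$, satisfies $(X_s)_u\ne y_u$. Assign $u$ to the hit. By condition 2, sites assigned to different hits are more than $2\ell$ apart. There are three cases.

- $u\in E$. This accounts for at most $\beta t/10$ hits.
- $u\notin E$, and $y_u$ is within $G$ of $x_u$ in both coordinates. Then $u$ moves after step $s$, and its last move is a return. Since $\ell\ge b$, no step moves two assigned sites.
- $u\notin E$, and $|y_u^k-x_u^k|>G$ for some $k$. If $y_u^k>x_u^k+G$, then by tameness
$$y^k_{u+je_k}\ge y^k_u>x^k_{u+je_k}\qquad(1\le j\le\ell).$$
If $y_u^k<x_u^k-G$, argue in the same way with the sites $u-je_k$. So $y$ differs from $x$ at $\ell$ sites, and these sets of sites are disjoint for different hits. Altogether $y$ differs from $x$ at no more than $(\sigma+1)t$ sites. This case therefore accounts for at most $(\sigma+1)t/\ell\le\beta t/10$ hits.

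The number of hits thus exceeds the number of returns by at most $\beta t/5$. Hence one of the events in (2) and (3) occurs. ■

For Theorem 2.3 we need two more lemmas. The first says that few points can border on large holes.

**Lemma A.2.** *Let $1\le H\le\Lambda\le n$, and let $Y\subset Q$ have mutual distances at least $7H$. At most $24N/\Lambda$ points of $Y$ lie within distance $H$ of some open disc that misses $Y$ and has radius greater than $\Lambda$.*

**Proof:** Let $y$ be such a point, and let $e$ be the unit vector from $y$ toward the center of its disc. The open disc of radius $\Lambda-H$ about $y+\Lambda e$ is contained in that disc, so it misses $Y$. Assign to $y$ a direction $e'\in\{\pm e_1,\pm e_2\}$ with $\langle e,e'\rangle\ge1/\sqrt2$. For $0\le s\le\Lambda/2$,
$$\|\Lambda e-se'\|^2\le\Lambda^2-\sqrt2\Lambda s+s^2\le(\Lambda-s/3)^2 .$$
Hence $y+se'+\xi\notin Y$ whenever $6H<s\le\Lambda/2$ and $\|\xi\|\le H$.

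Cut $Q$ into at most $2n$ strips of width at most $H$, parallel to $e'$. Any other point of $Y$ that lies ahead of $y$ in the same strip is more than $6H$ ahead, by separation. It is therefore more than $\Lambda/2$ ahead. So each strip contains at most $2n/\Lambda+1\le3n/\Lambda$ points that were assigned $e'$. Sum over the strips and the four directions. ■

Let $g$ be the least positive difference between two values of $f$. Since 0 is a value, every nonzero value is at least $g$. Put
$$\lambda=10/(\varepsilon g),\qquad H=3G_0\lambda^h,$$
and note that $H\le\kappa^{-C}$. Given $x$ and $w$, define:

- the *patch* $P=\{u\in\mathbb Z^2:|u-w|\le12b\}$, which has $h$ elements;
- the *zone* $Z$, the closed disc of radius $H$ about $x_w$;
- the set $V_w$ of inputs within $\sqrt2$ of $x_w$ whose unique nearest point is $x_w$.

Call $w$ a *candidate* if $V_w$ has area at least $\theta/4$, all elements of $P$ are $(3b,G_0)$-tame sites, and $Z\subset Q$.

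**Lemma A.3.** *Let $m_1\ge1$. There are $\alpha\in[(\kappa/m_1)^C,1]$ and a positive integer $K_0\le C/\varepsilon$ with the following property. Let $x$ be non-degenerate, and let $w$ be a candidate whose zone contains at most $m_1$ points. Then there is a measurable family $\mathcal G$ of input sequences, of lengths between 0 and $K_0$, such that:*

*(a) The Lebesgue measures of the parts of $\mathcal G$ of each length sum to at least $\alpha^{K_0}$. Here the empty sequence has measure 1.*

*(b) When a sequence in $\mathcal G$ is applied to $x$, each input is within $H-3$ of $x_w$ and within 2 of its unique nearest point. It moves only sites of $P$ whose points lie in $Z$.*

*(c) In the resulting state, some site within $8b$ of $w$ is $\alpha$-armed, with a trigger lying within $H-3$ of $x_w$.*

The proof is in A.2. The inputs in (b) and the trigger in (c) are more than 2 away from the complement of $Z$. Therefore **the winners, the motion of the patch and the trigger are unaffected if, at any moments, points not indexed by $P$ are relocated to positions outside $Z$.**

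**Proof of Theorem 2.3:** Since $pN\ge1$, we have $N\ge\kappa^{-C_2}$. By taking $C_2$ large we may therefore assume that $n$ exceeds any given power $\kappa^{-C}$. The constants $C$ below do not depend on $C_2$.

*Choice of the zones.* Up to a null set, the sets $V_w$ cover the occupied unit squares, whose total area is at least $\theta N/2$. Those of area less than $\theta/4$ contribute at most $\theta N/4$, and each has area at most $2\pi$. So at least $\theta N/26$ of them have area at least $\theta/4$.

By Lemma A.1, the tameness requirement fails for at most $39bhN/G_0\le\theta N/100$ of these sites. If $Z\not\subset Q$, then $V_w$ lies within $H+2$ of the boundary of $Q$. This happens for at most $16n(H+2)/\theta\le\theta N/100$ of them. Hence there are at least $\theta N/60$ candidates.

Select candidates greedily, keeping the patches disjoint and the points $x_w$ more than $7H$ apart. Since the sets $V_w$ are disjoint, each choice rules out at most
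$$W=(48b+1)^2+4\pi(7H+2)^2/\theta$$
candidates. We obtain $2m$ candidates, where $m=\lfloor\theta N/(120W)\rfloor\ge\kappa^CN$. Their zones are disjoint, so we can keep $m$ of them, $w_1,\dots,w_m$, whose zones contain at most $N/m$ points each.

Let $P_k$, $Z_k$ and $\mathcal G_k$ be the corresponding patches, zones and families. Lemma A.3 applies with $m_1=N/m$, so $\alpha\ge\kappa^C$. Put
$$\Lambda=\frac{100N}m,\qquad t_1=\Big\lfloor\frac m{4(\Lambda^2+2\sigma+1)}\Big\rfloor .$$
These numbers do not depend on $x$. They satisfy $G_0\le H\le\Lambda\le n$ and $\kappa^CN\le t_1\le N/G_0^2$.

*Quiet zones.* Let $\omega$ be a Poisson process on $Q\times[0,1]$ with intensity $t_1\,\nu\otimes ds$. Apply its inputs to $x$ in the order of their time coordinates. Let $\omega_k$ be its restriction to $Z_k\times[0,1]$. Call $\omega_k$ *good* if its inputs form a sequence in $\mathcal G_k$, and *admissible* if it is good or empty.

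The *disc* of an input $v$ is the closed disc about $v$ whose radius is the distance to the winning point just before the step. Its interior contains no point of the state at that moment. Call $k$ *quiet* if $\omega_k$ is admissible and no input outside $Z_k$

(i) moves a site of $P_k$,

(ii) moves a point to a position in $Z_k$, or

(iii) has a disc that meets $Z_k$.

Let $S$ be the set of quiet indices. We claim that if $k\in S$, then replacing $\omega_k$ by any other admissible configuration leaves $S$ unchanged.

To see this, go through the inputs of both runs in time order. We show by induction that:

- the points not indexed by $P_k$ are the same in both runs, and those of them that have moved lie outside $Z_k$;
- in each run, the patch $P_k$ evolves as if only that run's inputs in $Z_k$ were applied.

Under these hypotheses, every point on which the runs differ lies in $Z_k$ in both runs. By (iii), an input outside $Z_k$ then has the same winner and the same disc in both runs. By (i) and (ii), it preserves the hypotheses.

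An input inside $Z_k$ preserves them by Lemma A.3 and the observation following it. Such an input moves only sites of $P_k$, keeps their points in $Z_k$, and has its disc inside $Z_k$. So it causes none of (i)–(iii) for any other index. Every index therefore has the same status in both runs, which proves the claim.

The induction also shows that if $k\in S$ and $\omega_k$ is good, then $P_k$ contains a site that is $\alpha$-armed in the final state.

*Independence.* By the claim, each event $\{S=S_0\}$ is the intersection of the events $\{\omega_k\text{ is admissible}\}$, $k\in S_0$, with an event that depends only on the rest of $\omega$. Conditionally on $S=S_0$, the configurations $\omega_k$, $k\in S_0$, are therefore independent, and each is conditioned only on being admissible.

With $\mu=t_1/(MN)\le1$, Lemma A.3(a) gives
$$\frac{P(\omega_k\text{ is good})}{P(\omega_k\text{ is empty})}\ge\frac{(\mu\alpha)^{K_0}}{K_0!}=:2q.$$
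Here $2q\le1$ and $q\ge\kappa^{C/\varepsilon}$. Each quiet index is thus good with conditional probability at least $q$. By Chernoff's bound,
$$P\big(\#S\ge m/2,\text{ and fewer than }qm/4\text{ sites are finally }\alpha\text{-armed}\big)\le e^{-qm/16}.\tag{4}$$

*Most zones are quiet.* Suppose that $\omega$ has exactly $t_1$ inputs. Discard every $k$ for which $\omega_k$ is nonempty, a site of $P_k$ is moved, or a point is moved to a position in $Z_k$. This discards at most $(2\sigma+1)t_1$ indices.

Discard also every $k$ whose zone meets an input's disc of radius at most $\Lambda$. Each such disc meets at most $(\Lambda+2H)^2/H^2\le\Lambda^2$ zones. In total at most $m/4$ indices have been discarded.

For each remaining $k$, the point $x_{w_k}$ never moves, so it lies in the interior of no input's disc. If such a $k$ is not quiet, then $x_{w_k}$ is within $H$ of an input's disc of radius greater than $\Lambda$. By Lemma A.2 this happens for at most $24N/\Lambda\le m/4$ indices. Hence $\#S\ge m/2$.

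By Stirling's formula, $\omega$ has exactly $t_1$ inputs with probability at least $1/(3\sqrt{t_1})\ge1/(3n)$. Given this event, the final state has the law of $X_{t_1}$. So by (4), $X_{t_1}$ has at least $qm/4$ sites that are $\alpha$-armed, except with probability at most $3ne^{-qm/16}$. It remains to choose $C_2$ so large that
$$p\le\min\big(\alpha,\ qm/(16N),\ \varepsilon/2,\ G_0^{-2}\big).\qquad■$$

### A.2 Algorithm for arming a site

We now prove Lemma A.3. The algorithm works in *rounds*, and all inputs of a round have the same winner. Each input is chosen from a *permitted set* that depends on the previous inputs. The family $\mathcal G$ consists of all complete runs of the algorithm. Discrete choices are made by a fixed order, so $\mathcal G$ is measurable. Put
$$L=8(b+1),\qquad K=\Big\lceil\frac{\log(8L)}{\varepsilon g}\Big\rceil,\qquad r_0=(1-\varepsilon\max f)^K .$$
Then
$$1/C\le(1-\max f)^{\varepsilon K}\le r_0\le(1-\varepsilon g)^K\le1/(8L).$$
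There will be at most $h+L\le2h$ rounds, each with at most $K$ inputs, so we take $K_0=2hK$. All winners will be within $8b$ of $w$.

**1. Near and far points.** For one of the $h+1$ radii $R=G_0\lambda^j$, $0\le j\le h$, no point of the patch has its distance from $x_w$ in $(R,\lambda R]$. Fix such an $R$. Call a site of $P$ *near* if its initial point is within $R$ of $x_w$, and *far* otherwise.

Only near sites will be moved. The permitted sets of a round will lie within distance 2 of the position that some near site has at the start of that round. The same holds for the final trigger. So all inputs and moved points, and the trigger, stay within $R+4h+2\le2R\le H-3$ of $x_w$.

We stop before a round if its winner $w'$ would move a far site $u$. In that case the permitted set is already a trigger for $w'$, as we now check.

For some $k$ we have $|x^k_u-x^k_w|>0.7\lambda R$. Since $\lambda\ge10$, any permitted input changes the $k$-th coordinate of $u$ by at least
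$$\varepsilon g(0.7\lambda R-2R)\ge5R>G_0 .$$
By tameness, the two sites $u\pm(2b+1)e_k$ have initial $k$-th coordinates within $G_0$ of $x_u^k$. They are therefore not near, and have never moved. They are also out of the range of $w'$. So the input carries $u$ past both of them in the $k$-th coordinate. This leaves an inversion within $3b+1\le4b$ of $w'$.

From now on we describe the algorithm for as long as this stopping rule does not apply.

**2. Keeping points apart.** A winner $z$ *splits* two sites $u,u'$ if $f(u-z)\ne f(u'-z)$. Two sites are *linked* if no winner so far has split them. This is an equivalence relation. Linked sites have undergone the same injective affine maps, so their points are distinct. The class of a site that has moved lies in the range of a single winner. It therefore has at most $\sigma$ elements and diameter at most $2b$.

Call the state *$\delta$-clean* if any two unlinked sites with points in $Z$ have first coordinates at least $\delta$ apart. Initially all sites are linked, and we take $\delta=1$.

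Suppose that a round starts from a $\delta$-clean state. Suppose also that its last input may be chosen in a set of area $a$ and diameter at most 4. We shrink this set so that the round ends in a $\delta'$-clean state, where
$$\delta'=\min\Big(r_0\delta,\ \frac{a\varepsilon g}{16\sigma m_1}\Big).\tag{5}$$
If the current winner does not split a pair, the round multiplies the difference of its points by at least $r_0$. The winner splits at most $\sigma m_1$ pairs with points in $Z$. For each of these, the final difference of first coordinates is an affine function of the first coordinate of the last input, with slope at least $\varepsilon g$ in absolute value. So it suffices to remove $\sigma m_1$ vertical strips of width $2\delta'/(\varepsilon g)$. An area of at least $a/2$ remains.

We do this in every round. Below, $\delta$ always denotes the current value.

**3. Isolating the sites around $w$.** The first round consists of one input from $V_w$. Let $U$ denote the set of winners so far, and let $P_0=\{u:|u-w|\le2b+1\}$. We use the following fact:

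$(*)$ For $u\ne u'$ there is $z\in\mathbb Z^2$ with $f(u-z)>0=f(u'-z)$.

Indeed, take $z=u-s(u'-u)$, where $s\ge0$ is the largest integer with $f(s(u'-u))>0$.

As long as $P_0\not\subset U$, choose $u\in P_0\setminus U$ that differs from a member of $U$ by $\pm e_1$ or $\pm e_2$. This site has moved.

If its class contains two members $w_1,w_2$ of $U$, replace $u$ by the site $z$ that $(*)$ gives for the pair $w_1,w_2$. By the symmetry of $f$, the site $z$ was moved by $w_1$. No $w_3\in U$ is linked to $z$. Otherwise $f(w_3-w_1)>0=f(w_3-w_2)$, and $w_3$ would have split $w_1$ from $w_2$.

In either case we now have a moved site $u\notin U$ whose class contains at most one member of $U$. This class lies within $(2b+1)+2b+b+2b\le8b$ of $w$.

Consider the open disc of radius $\delta/2$ about the current point of $u$. By cleanliness, every input in this disc is won by a site linked to $u$. On at least half of the disc, the point of $u$ is strictly closer than that of the possible member of $U$. Hence some site outside $U$ is the unique winner on a subset of area at least $\pi\delta^2/(8\sigma)$. The next round consists of one input from this subset.

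Each round adds a site of $P$ to $U$, so $P_0\subset U$ after at most $h$ rounds. Consider the ring
$$\Gamma=\{u:|u-w|=b+1\}.$$
All of its sites have now moved. By $(*)$, none of them is linked to any other site.

**4. Carrying an extreme coordinate around the ring.** No winner in $\Gamma$ moves $w$. Measure first coordinates relative to the current point of $w$. Let $D\ge\delta$ be their largest absolute value on $\Gamma$, attained at $u_0$. Suppose that this coordinate is $+D$; the other case is its mirror image.

Choose a path $u_0,\dots,u_j$ in $\Gamma$, with steps $\pm e_1,\pm e_2$ and $j\le L$, that ends at $u_j=w-(b+1)e_1$. For $i=0,\dots,j-1$, perform a round of $K$ inputs from the disc of radius $\rho=r_0\delta/10$ about the position of $u_i$ at the start of that round.

During this round the point of $u_i$ stays in the disc. Every other point starts at least $\delta$ from the center, and so stays at least $r_0\delta-\rho=9\rho$ from it. Thus $u_i$ is the unique winner of all $K$ inputs. Note also that $\rho\le D/(4L)$.

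We show by induction that after $i$ of these rounds, the coordinate of $u_i$ is at least $D(1-i/(2L))$, and all coordinates on $\Gamma$ are at least $-D$. The inputs of the next round have coordinate at least
$$\xi=D\big(1-i/(2L)\big)-\rho>0,$$
so the second assertion persists. Put $r=(1-\varepsilon f(u_{i+1}-u_i))^K\le1/(8L)$. The round leaves $u_{i+1}$ with coordinate at least
$$(1-r)\xi-rD\ge\xi-2rD\ge D\big(1-(i+1)/(2L)\big),$$
as required.

At the end, the first coordinate of $w-(b+1)e_1$ exceeds that of $w$ by at least $D/2$. Every input in the disc of radius $r_0\delta/10$ about the point of $u_j$ is won by $u_j$ and preserves this inversion. This disc is therefore a trigger, and we stop.

**5. The measure of $\mathcal G$.** In each round the area $a$ in (5) is at least $\theta\delta^2/C$, and the number of rounds is bounded in terms of $b$. So all permitted sets, and the trigger, have area at least $\alpha=(\kappa/m_1)^C$. Every run has at most $K_0$ inputs, and induction on the number of inputs still allowed gives (a). Properties (b) and (c) were verified in steps 1–4. ■
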